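# GENERIC CHATTERING OF OPTIMAL CONTROLS FOR LINEAR VOLTERRA INTEGRODIFFERENTIAL EVOLUTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quadratic tracking problem for a linear autonomous evolution equation of parabolic type, in which a scalar control $|u|\le 1$ acts through a Volterra memory term. The kernel belongs to a regular class that contains the completely monotone kernels, the exponential polynomials and the Abel kernels of every order. We prove that, for a dense $G_\delta$ set of smooth targets, the optimal control has infinite variation near every junction of its bang and singular parts. If the kernel is square integrable near zero, the control switches there infinitely often between $+1$ and $-1$. We show that such junctions do occur. In contrast, if the control also acts instantaneously, then it has locally bounded variation for every smooth target. The main step shows that robust absence of chattering would make an associated periodic problem invariant under the Airy equation. We close with two examples.

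## List of symbols

- $\mathcal Y$: the Fréchet space $C^\infty(T,H)$ of targets
- $\hat k$, $\mathcal F$: Laplace and Fourier transforms
- $\langle\xi\rangle$: the weight $(1+\xi^2)^{1/2}$
- $\mathcal K$: the map from controls to states
- $p$: the switching function
- $\Gamma,\gamma,\beta$: the Gram kernel, its Fourier transform, and $1/\gamma$

## 1. Introduction

Papageorgiou [12] proved existence and variational stability of optimal controls for evolution systems in which the control acts only through a memory term $\int_0^t k(t-s)f(s,x(s))u(s)\,ds$. In this paper we ask what such controls look like. We treat linear autonomous dynamics, a scalar control with values in $[-1,1]$, a quadratic tracking cost and a regular kernel. For a Baire generic smooth target, we show that the optimal control has infinite variation at every junction between its bang and singular parts (theorem 5.1). Within this class, optimal controls have locally bounded variation for all data if and only if the control also enters the equation instantaneously (corollary 6.2).

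For ordinary differential equations, chattering was discovered by Fuller [5]. By the junction theorem of McDanell–Powers [11], a singular arc of even order with interior control values cannot be joined to a bang arc in a piecewise analytic way. Kupka [10] showed that chattering extremals are stable in high dimensions. Zelikin–Borisov [15] described the synthesis near singular arcs of order two, and Boarotto–Sigalotti [2] bounded the complexity of chattering for generic systems. In infinite dimensions, Christof [4] constructed a target for which a parabolic boundary control switches infinitely often as the final time is approached.

The classical junction theory differentiates the switching function until the control appears, and then uses a parity argument. With memory this method fails in general. The optimality system is nonlocal in time, and the order of a singular arc may be odd, fractional or undefined. Our argument does not use the order. If chattering is robustly absent, the optimal pairs satisfy an identity involving a third derivative. This makes a localized problem invariant under the Airy equation $\partial_\theta g=\partial_t^3g$, whose solutions cannot vanish on an open set. The classical idea behind this step is that a Lagrangian manifold lying in a level set of a Hamiltonian is invariant under its flow.

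The paper is arranged as follows. Section 2 contains the hypotheses and the optimality system. In section 3 we prove that arcs are stable under perturbation of the data. Section 4 treats the periodic problem, and section 5 contains the main theorem. Section 6 deals with controls that also act instantaneously, and section 7 gives two examples.

## 2. Preliminaries

Let $T=[0,r]$ and let $(X,H,X^*)$ be a Gelfand triple of real separable Hilbert spaces. The norms of $X$ and $H$ are $\|\cdot\|$ and $|\cdot|$, and $(\cdot,\cdot)$ is the inner product of $H$. For $c\in\mathbb R$, $x_0\in H$ and $y\in\mathcal Y$ we consider

$$
\left\{\begin{aligned}
&J(u)=\tfrac12\int_0^r|x(t)-y(t)|^2dt\to\inf\\
&\text{s.t. }\ \dot x(t)+Ax(t)=c\,b\,u(t)+\int_0^tk(t-s)\,[Bx(s)+b\,u(s)]\,ds\ \text{ a.e.}\\
&\qquad x(0)=x_0,\quad |u(t)|\le1\ \text{ a.e.},\quad u(\cdot)\text{ measurable.}
\end{aligned}\right.\tag{$*$}
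$$

The case of pure memory, as in [12], is $c=0$. We use the following hypotheses.

$H(A)$:
1. $A\in\mathcal L(X,X^*)$ and $\langle Ax,x\rangle+\omega|x|^2\ge c_1\|x\|^2$ for some $\omega\ge0$, $c_1>0$;
2. $B\in\mathcal L(H)$, $b\in X$ and $b\ne0$.

$H(k)$: $k:(0,\infty)\to\mathbb R$, and for some $\sigma>0$,
1. $e^{-\sigma t}k\in L^1(0,\infty)$;
2. $\hat k(\lambda)\ne0$ and $|\lambda^j\hat k^{(j)}(\lambda)|\le C_j|\hat k(\lambda)|$ for $\operatorname{Re}\lambda\ge\sigma$ and all $j\ge1$.

$H(k)_1$: $H(k)$ holds and $\hat k(\sigma+i\xi)=O(|\xi|^{-1/2})$ as $|\xi|\to\infty$.

Hypothesis $H(k)$ is a form of the regularity condition of Prüss [13]; examples are given in section 7. Integrating the bound on $\hat k'/\hat k$ shows that $1/\hat k$ has polynomial growth in the half plane. We enlarge $\sigma$ when needed. The letters $C$ and $M$ denote constants that may increase from line to line.

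**Multipliers.** A *symbol* is a smooth scalar or vector function $m$ with $|m^{(j)}(\xi)|\le C_j\langle\xi\rangle^{M-j}$ for some $M$ and all $j$. Its kernel $\mathcal F^{-1}m$ is smooth away from $0$. There each derivative of the kernel is bounded by $C_N|t|^{-N}$ for all large $N$. A cut-off then gives the usual pseudolocal property of the multiplier $m(D)$:

**(P)** If $f_n\to f$ weakly\* in $L^\infty(\mathbb R)$ and in $C^\infty(I)$, with $I$ open, then $m(D)f_n\to m(D)f$ in $C^\infty(I)$. In particular, $m(D)f$ is smooth wherever $f$ is smooth.

If $k\in L^2(T)$, then $H(k)$ implies $H(k)_1$. Indeed, $e^{-\sigma t}k$ is the kernel of a symbol, so it lies in $L^2(0,\infty)$. The values of $|\hat k(\sigma+i\,\cdot)|$ on $[\xi,2\xi]$ are comparable, and Plancherel's theorem gives the claim.

**The state.** The operator $-A$ generates an analytic semigroup. Moreover $\|(\lambda+A)^{-1}\|_{\mathcal L(H)}\le C/|\lambda|$ for $\operatorname{Re}\lambda\ge\sigma$, and $\|e^{-tA^*}\|_{\mathcal L(H,X)}\le Ct^{-1/2}$ for $t\le1$ (see Tanabe [14]). By duality $|Ae^{-tA}b|\le Ct^{-1/2}$.

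Let $R(t)x_0$ be the trajectory for $u=0$. It is given by the Neumann series for $R=e^{-\cdot A}+e^{-\cdot A}B*k*R$, so $R(\cdot)b\in W^{1,1}_{loc}([0,\infty),H)$. The trajectory of a control $u$ is
$$x=R(\cdot)x_0+\mathcal Ku,\qquad \mathcal Ku=K*u,\qquad K=c\,Rb+k*Rb .$$
Thus $K\in W^{1,1}_{loc}([0,\infty),H)$ and $K(0)=cb$. We put $K=0$ for $t<0$.

Since $\hat R(\lambda)=(\lambda+A-\hat k(\lambda)B)^{-1}$ and $\lambda\hat R(\lambda)b\to b$, for large $\sigma$ we have
$$\|\hat R^{(j)}(\lambda)\|\le C_j|\lambda|^{-1-j},\qquad |\hat R(\lambda)b|\ge |b|/(2|\lambda|)\qquad(\operatorname{Re}\lambda\ge\sigma).\tag{1}$$
In particular $R(t)x_0$ and $K(t)$ are smooth for $t>0$.

Fix a real $\vartheta\in C_c^\infty(\mathbb R)$ equal to $1$ near $T$, and put
$$K_0=\vartheta K,\qquad \gamma(\xi)=|\mathcal FK_0(\xi)|^2+e^{-\xi^2},\qquad \Gamma=\mathcal F^{-1}\gamma=\Gamma_0+\Gamma_1 .$$
Here $\Gamma_0(s)=\int(K_0(t+s),K_0(t))\,dt$ and $\Gamma_1$ is a Gaussian. The function $\gamma$ is a positive even symbol, and $\Gamma\in L^1(\mathbb R)$. Since $K_0'$ is the sum of $cb\,\delta_0$ and an integrable function,
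$$\Gamma''=-c^2|b|^2\delta_0+\rho,\qquad\rho\in L^1(\mathbb R).\tag{2}$$

**LEMMA 2.1.** *If hypotheses $H(A)$, $H(k)$ hold and $c=0$, then $\gamma(\xi)$ is comparable to $|\hat k(\sigma+i\xi)|^2\langle\xi\rangle^{-2}$. The function $\beta=1/\gamma$ is a symbol, and*
$$\beta(\xi)\le C\langle\xi-\xi'\rangle^M\beta(\xi'),\qquad
|\beta(\xi)-\beta(\xi')|\le C\,\frac{\langle\xi-\xi'\rangle^{M}}{\langle\xi'\rangle}\,\beta(\xi)^{1/2}\beta(\xi')^{1/2}.\tag{3}$$

*Proof.* Let $m(\xi)=|\hat k(\sigma+i\xi)|\langle\xi\rangle^{-1}$ and $\Phi(\xi)=\hat K(\sigma+i\xi)$. From $|(\log m)'|\le C\langle\xi\rangle^{-1}$ we get $m(\xi)\le C\langle\xi-\xi'\rangle^Mm(\xi')$. By (1) and $H(k)$, $|\Phi|$ is comparable to $m$ and $|\Phi^{(j)}|\le C_j\langle\xi\rangle^{-j}m$.

Now $\mathcal FK_0$ is the convolution of $\Phi$ with the Schwartz function $(2\pi)^{-1}\mathcal F(\vartheta e^{\sigma t})$, whose integral is $1$. Hence $\mathcal FK_0$ obeys the same upper bounds as $\Phi$, and $|\mathcal FK_0-\Phi|\le C\langle\xi\rangle^{-1}m$. So $\gamma$ is comparable to $m^2$ and $|\gamma^{(j)}|\le C_j\langle\xi\rangle^{-j}\gamma$. It follows that $|\beta^{(j)}|\le C_j\langle\xi\rangle^{-j}\beta$ and that the first inequality in (3) holds. The second follows from the mean value theorem. Q.E.D.

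The adjoint of $\mathcal K:L^2(T)\to L^2(T,H)$ is $\mathcal K^*z(s)=\int_s^r(K(t-s),z(t))\,dt$. The next lemma realizes local changes of an optimal pair by smooth changes of the target.

**LEMMA 2.2.** *If hypotheses $H(A)$, $H(k)$ hold and $c=0$, then:*

*(a) there is a continuous linear map $E:C_c^\infty(-\infty,r)\to\mathcal Y$ with $\mathcal K^*Eh=h$ on $T$;*

*(b) if $w_n,q_n$ are bounded functions vanishing outside a fixed compact set $\Delta\subset(0,r)$, with $w_n\to0$ weakly\* and $q_n+\Gamma*w_n\to0$ in $C^\infty(\mathbb R)$, then there are $z_n\to0$ in $\mathcal Y$ such that $\mathcal K^*(z_n-\mathcal Kw_n)=q_n$ on $T$.*

*Proof.* (a) Choose $\varphi\in H$ with $\varphi\in D(A^*)$ and $(b,\varphi)=1$. Let $f(t)=h(r-t)$. The function
$$\hat f(\lambda)\,\hat k(\lambda)^{-1}\big(\lambda+A^*-\hat k(\lambda)B^*\big)\varphi$$
is holomorphic and rapidly decreasing for $\operatorname{Re}\lambda\ge\sigma$. So it is the Laplace transform of a smooth $H$-valued function $z$ supported in $[0,\infty)$, which depends continuously on $h$. Its bilinear product with $\hat K=\hat k\hat Rb$ equals $\hat f$. Therefore $\int_0^t(K(t-s),z(s))\,ds=f(t)$, and we set $Eh(t)=z(r-t)$.

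(b) Take a smooth $\zeta$ that vanishes near $(-\infty,\max\Delta]$ and equals $1$ on $[r',\infty)$ for some $r'<r$. Put $Z_n=K_0*w_n$. By (P), $\zeta Z_n\to0$ in $C^\infty$, and the supports lie in a fixed compact set. Define
$$h_n(s)=q_n(s)+\int\big(K_0(t-s),(1-\zeta(t))Z_n(t)\big)dt=q_n(s)+\Gamma_0*w_n(s)-\int\big(K_0(t-s),\zeta(t)Z_n(t)\big)dt .$$
By the first expression, the $h_n$ are supported in a fixed compact subset of $(-\infty,r)$. By the second, $h_n\to0$ in $C^\infty$. On $T$ we have $Z_n=\mathcal Kw_n$ and $h_n=q_n+\mathcal K^*((1-\zeta)Z_n)$. So $z_n=\zeta Z_n+Eh_n$ has the required properties. Q.E.D.

**The optimality system.** The operator $\mathcal K$ is compact and injective. For $c=0$ injectivity follows from lemma 2.2(a). For $c\neq0$ it follows because $\mathcal Ku=0$ gives $cu+k*u=0$. Hence $(*)$ has a unique optimal control. By convexity, an admissible $u$ is optimal if and only if
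$$up=|p|\ \text{ a.e.},\qquad\text{where }\ p=\mathcal K^*(y-Rx_0-\mathcal Ku).\tag{4}$$
We write $(u_y,p_y)$ for the optimal pair and extend $u_y$ by zero outside $T$. By compactness and uniqueness, $u_y$ depends continuously on $(x_0,y)$ in the weak\* topology, and $p_y$ depends continuously on $(x_0,y)$ in the uniform one.

For $s\in(0,r)$ we have
$$p_y(s)+\Gamma*u_y(s)=\mathcal K^*(y-Rx_0)(s)+\int_r^\infty\big(K_0(t-s),K_0*u_y(t)\big)dt+\Gamma_1*u_y(s).\tag{5}$$
By (P), the right hand side belongs to $C^\infty(0,r)$ and depends continuously on $(x_0,y)$ in that space.

An *arc* is an open interval on which $u=1$ a.e. or $u=-1$ a.e. (a bang arc), or on which $p=0$ (a singular arc). A point $\tau\in(0,r)$ is a *junction* if each of its neighborhoods contains both a point where $p\ne0$ and a set of positive measure where $|u|<1$. An ordinary switching from $+1$ to $-1$ is not a junction. "Variation" always means essential variation.

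## 3. Sensitivity analysis of the arcs

In sections 3–5 we take $c=0$.

A *local extremal* on an open interval $I$ is a pair $(u,p)$ such that:
- $u$ is measurable on $\mathbb R$ and $|u|\le1$;
- $up=|p|$ a.e. on $I$;
- $g=p+\Gamma*u$ belongs to $C^\infty(I)$.

Local extremals $(u_n,p_n)$ *converge* to $(u,p)$ if $u_n\to u$ weakly\* and $g_n\to g$ in $C^\infty(I)$. Then $p_n\to p$ locally uniformly. By (5), optimal pairs are local extremals on $(0,r)$, and they converge when the data do.

The relation $up=|p|$ holds on each of the three convex sets
$$Q_+=\{1\}\times(0,\infty),\qquad Q_-=\{-1\}\times(-\infty,0),\qquad Q_0=(-1,1)\times\{0\}.$$
A point $t$ is *regular* if $p(t)\ne0$, or if $p=0$ near $t$ and $|u(t)|<1$. Part (a) below gives a meaning to the last condition.

**THEOREM 3.1.** *If hypotheses $H(A)$, $H(k)$ hold, $c=0$ and local extremals $(u_n,p_n)$ converge to $(u,p)$, then:*

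*(a) $u$ is smooth on every singular arc;*

*(b) every regular point of $(u,p)$ has a neighborhood on which $(u,p)$, and $(u_n,p_n)$ for large $n$, are smooth and take values in the same set $Q_+$, $Q_-$ or $Q_0$, and on which $(u_n,p_n)\to(u,p)$ in $C^\infty$.*

*Proof.* If $p(t_0)\neq0$, then $u_n=u=\pm1$ near $t_0$ for large $n$, and (b) follows from (P).

Suppose now that $p=0$ on an open interval $I'\Subset I$. After a translation we may assume $0\in I'$. Take $\psi\in C_c^\infty(I')$ equal to $1$ on an open interval $I''\ni0$, and put $q_n=\psi p_n$. Then $q_n\to0$ uniformly and
$$\beta(D)q_n+u_n=v_n:=\beta(D)\big[\psi g_n+(1-\psi)\Gamma*u_n\big].\tag{6}$$
By (P), $v_n$ converges in $C^\infty(I'')$. The same formula for $(u,p)$ shows that the limit is $u$. This proves (a).

Let $|u(0)|<1$. Choose $\eta,\delta>0$ such that $|v_n|\le1-2\eta$ on $[-2\delta,2\delta]\subset I''$ for large $n$. It suffices to show that $q_n=0$ on $[-\delta,\delta]$ for large $n$, since (b) then follows from (6) and (P). We use a De Giorgi type iteration of local energies. For differential operators, such arguments go back to Bernis [1].

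For $j\ge0$ choose cut-offs $0\le\chi_j\le1$ with $|\chi_j^{(l)}|\le C_l4^{jl}$, equal to $1$ for $|t|\le\delta(1+4^{-j}/2)$ and to $0$ for $|t|\ge\delta(1+4^{-j})$. Put $\chi_{-1}=1$. Dropping the index $n$, set
$$\|f\|_\beta^2=\int f\,\beta(D)f,\qquad e_j=\|\chi_jq\|_\beta^2+\int\chi_j^2|q|\quad(j\ge0),\qquad e_{-2}=e_{-1}=\int|q| .$$

By (P), $\chi_jq$ differs from $-\chi_j\,\Gamma*(1_{I'}u)$ by a function that is bounded in $C_c^\infty$ uniformly in $n$. By (3), multiplication by $\chi_j$ is bounded for the norm $\|\beta(D)\cdot\|_{L^2}$. So $\beta(D)(\chi_jq)$ is bounded in $L^2$ uniformly in $n$. Hence each $e_j$ is finite and tends to $0$ as $n\to\infty$.

Fix $j\ge0$ and write $\chi=\chi_{j+1}$, $f=\chi_jq$. We have $q-f=\sum_{i=0}^j(\chi_{i-1}-\chi_i)q$. The $i$-th term has $L^1$ norm at most $e_{i-2}$, and its support is at distance at least $\delta4^{-i-1}$ from that of $\chi$. Thus
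$$|\beta(D)(q-f)|\le\sum_{i=0}^jC^{i+1}e_{i-2}\quad\text{on }\operatorname{supp}\chi .\tag{7}$$

Assume that this sum is at most $\eta$. Multiply (6) by $\chi^2q=\chi^2f$ and use $uq=|q|$ to get
$$\int\chi^2f\,\beta(D)f+\eta\int\chi^2|q|\le0 .$$
The first integral equals $\|\chi f\|_\beta^2+\int\chi f\,[\chi,\beta(D)]f$. By (3) and Young's convolution inequality on the Fourier side, the commutator term is at most $C^{j+1}\|\chi f\|_\beta\|\langle D\rangle^{-1}f\|_\beta$ in absolute value. Splitting the frequencies at $N\ge1$, we obtain
$$e_{j+1}\le C^{j+1}\|\langle D\rangle^{-1}f\|_\beta^2\le C^{j+1}\big(N^{-2}e_j+N^{M+1}e_{j-1}^2\big).$$
If $0<e_j+e_{j-1}\le1$, take $N=(e_j+e_{j-1})^{-1/(M+3)}$. With $\kappa=2/(M+3)$ this gives
$$e_{j+1}\le C^{j+1}(e_j+e_{j-1})^{1+\kappa},\tag{8}$$
which is trivially true if $e_j+e_{j-1}=0$. The constant $C$ in (7) and (8) does not depend on $j$ or $n$.

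Choose $L\ge\max(2,2C,C^{1/\kappa})$. Then choose $\varepsilon>0$ such that
$$2L\varepsilon\le1,\qquad 2CL^2\varepsilon\le\eta,\qquad CL(2L)^{1+\kappa}\varepsilon^\kappa\le1 .$$
For large $n$ we have $e_{-2},e_{-1},e_0\le\varepsilon$. If $e_i\le\varepsilon L^{-i}$ for all $i\le j$, then the sum in (7) is at most $\eta$, and (8) gives $e_{j+1}\le\varepsilon L^{-j-1}$. So $e_j\to0$ as $j\to\infty$, and $q=0$ on $[-\delta,\delta]$. Q.E.D.

It follows that the coexistence of singular and nonsingular behavior is not exceptional.

**THEOREM 3.2.** *If hypotheses $H(A)$, $H(k)$ hold, $c=0$, $0<\delta<r/2$ and $x_0=\varepsilon b$ with $\varepsilon>0$ small, then for all $y$ in a neighborhood of $0$ in $\mathcal Y$ we have $p_y=0$ and $|u_y|<1$ on $[\delta,r-\delta]$, while $p_y\not\equiv0$.*

*Proof.* For $(x_0,y)=(0,0)$ the optimal pair is $(0,0)$ and every point is regular. So the first assertion follows from theorem 3.1 and compactness.

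The condition $p_y\not\equiv0$ is open in $y$, so we check it for $y=0$. Let $x$ be the optimal trajectory and $\psi(s)=\int_s^r(R(t-s)b,x(t))\,dt$. Then $p(s)=-\int_s^rk(t-s)\psi(t)\,dt$. Since $1/\hat k$ grows polynomially, $k$ does not vanish a.e. near $0$. If $p\equiv0$, Titchmarsh's convolution theorem gives $\psi\equiv0$. Then $\int_0^r|x|^2=\varepsilon\psi(0)-\int_0^rup=0$, which contradicts $x(0)\ne0$. Q.E.D.

## 4. A periodic problem

We call a local extremal *tame* on an interval if one of the following holds:

- **(T1)** $u$ has finite variation on the interval;
- **(T2)** apart from finitely many points, the interval is a finite union of arcs;
- **(T3)** $H(k)_1$ holds (there is then no condition on $u$).

Let $C^\infty_\ell$ be the space of smooth real $\ell$-periodic functions. In this section, integrals in $t$ are taken over one period. For $g\in C^\infty_\ell$ let
$$V(g)=\max\Big\{\int\big(gU-\tfrac12U\,\Gamma*U\big)dt:\ U\text{ is $\ell$-periodic},\ |U|\le1\Big\}.$$
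Since $\gamma>0$, there is a unique maximizer $U_g$. It is characterized by $U_gP_g=|P_g|$, where $P_g=g-\Gamma*U_g$. So $(U_g,P_g)$ is a local extremal on $\mathbb R$. As in section 2, these extremals converge when $g$ converges in $C^\infty_\ell$.

We also have
$$\int U_g(\tilde g-g)\le V(\tilde g)-V(g)\le\int U_{\tilde g}(\tilde g-g).$$
Hence $\frac{d}{d\theta}V(g_\theta)=\int U_{g_\theta}\,\partial_\theta g_\theta$ along every $C^1$ curve in $C^\infty_\ell$.

**THEOREM 4.1.** *If hypotheses $H(A)$, $H(k)$ hold, $c=0$, and for every $g$ in a neighborhood $\mathcal N$ of $g^0\in C_\ell^\infty$ we have $P_g\ge0$ and $(U_g,P_g)$ is tame on bounded intervals, then $P_{g^0}\equiv0$ or $U_{g^0}\equiv1$.*

*Proof. Step 1.* We claim that
$$\int U_g\,g'''=0\qquad\text{for all }g\in\mathcal N.\tag{9}$$

Write $P=P_g$ and $\nu=1-U_g\ge0$. Then $\nu P=0$ a.e., so $P=0$ on the support $S$ of the measure $\nu\,dt$. Since $c=0$, formula (2) gives $P\in C^2$. The set $S$ has no isolated points, and so $P'=P''=0$ on $S$. Therefore
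$$F(h)=\int\nu(t)P(t+h)\,dt$$
satisfies $F(0)=F'(0)=F''(0)=0$. We show that $F(h)=o(|h|^3)$.

- Under (T1), $F'''(h)=-\int P''(t+h)\,d\nu(t)$. This is continuous in $h$. It vanishes at $h=0$, because the derivative measure $d\nu$ is supported in $S$.
- Under (T2), $\nu$ vanishes a.e. outside a set $S'$ that consists, in each period, of finitely many nondegenerate closed intervals on which $P=0$. The integrand of $F(h)$ vanishes unless $t\in S'$ and $t+h\notin S'$. This happens on a set of measure $O(|h|)$, and there $P(t+h)=o(h^2)$ uniformly.
- Under (T3), lemma 2.1 gives $\gamma(\xi)=O(|\xi|^{-3})$, so $P\in H^3_{loc}$. Then $F'''(h)=\int\nu(t)P'''(t+h)\,dt$ is continuous in $h$. It vanishes at $h=0$, because $P'''=0$ a.e. on $\{P''=0\}$.

Next, $P=g-\gamma(0)+\Gamma*\nu$. Since $\Gamma$ is even, the function $h\mapsto\int\nu(t)(\Gamma*\nu)(t+h)\,dt$ is even. Hence
$$F(h)-F(-h)=\int\nu(t)\big[g(t+h)-g(t-h)\big]dt=2h\int\nu g'+\frac{h^3}3\int\nu g'''+O(|h|^5).$$
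The left side is $o(|h|^3)$. So $\int\nu g'''=0$, which is (9).

*Step 2.* Put $\xi_n=2\pi n/\ell$. Let $S_\theta$ be the Airy group, which multiplies the $n$-th Fourier coefficient by $e^{-i\theta\xi_n^3}$. It preserves real functions and every periodic Sobolev norm, and $\partial_\theta S_\theta g=(S_\theta g)'''$.

There are $\theta_0>0$ and a neighborhood $\mathcal N'$ of $g^0$ such that $S_\theta g\in\mathcal N$ for $g\in\mathcal N'$ and $|\theta|<\theta_0$. By (9),
$$\frac d{d\theta}V(S_\theta g)=\int U_{S_\theta g}\,(S_\theta g)'''=0 .$$
So $V(S_\theta g)=V(g)$ for these $g$ and $\theta$. Differentiating at $g^0$ in an arbitrary direction $f\in C_\ell^\infty$ gives $\int U_{S_\theta g^0}\,S_\theta f=\int U_{g^0}f$. That is,
$$U_{S_\theta g^0}=S_\theta U_{g^0}\qquad(|\theta|<\theta_0).\tag{10}$$

*Step 3.* Suppose that $P_{g^0}\not\equiv0$. By continuity there are $\theta_1\in(0,\theta_0)$ and an open interval $I$, shorter than $\ell$, such that $P_{S_\theta g^0}>0$ on $I$ for $|\theta|<\theta_1$. Let $\nu=1-U_{g^0}$, with Fourier coefficients $\nu_n$. By (10), $S_\theta\nu=0$ on $I$ for $|\theta|<\theta_1$. Testing with $\phi\in C_c^\infty(I)$ gives
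$$\sum_{n\in\mathbb Z}a_ne^{-i\theta\xi_n^3}=0\quad(|\theta|<\theta_1),\qquad a_n=\nu_n\int_I\phi(t)e^{i\xi_nt}dt,\qquad\sum|a_n|<\infty .$$

All the $a_n$ must vanish. This is a fact of Ingham type [8], and we include a short proof. Take any $N$ so large that $\sum_{n>N}2\pi/\xi_n^3<\theta_1$. Let $\mu$ be the infinite convolution of the uniform probability measures on $[0,2\pi/\xi_n^3]$, $n>N$. Its support lies in $[0,\theta_1)$. Its Fourier transform vanishes at $\pm\xi_n^3$ for $n>N$. At $\pm\xi_n^3$ with $0\le n\le N$ it is a convergent product of nonzero factors, and so does not vanish. Averaging the translates of the series against $\mu$ leaves a finite exponential sum, with distinct frequencies, that vanishes on an interval. So $a_n=0$ for $|n|\le N$, and hence for all $n$.

Since $\phi$ is arbitrary, every $\nu_n$ is zero. Thus $U_{g^0}\equiv1$. Q.E.D.

## 5. Generic chattering

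We can now prove the main result.

**THEOREM 5.1.** *If hypotheses $H(A)$, $H(k)$ hold, $c=0$ and $x_0\in H$, then there is a dense $G_\delta$ set $\mathcal R\subseteq\mathcal Y$ such that, for every $y\in\mathcal R$, the optimal pair $(u,p)$ of $(*)$ has the following properties.*

*(a) Either $|u|=1$ a.e., or $p\equiv0$, or there is a junction. Every endpoint in $(0,r)$ of a maximal singular arc is a junction.*

*(b) On every open interval containing a junction, $u$ has infinite variation and does not consist of finitely many arcs.*

*(c) If $H(k)_1$ holds, in particular if $k\in L^2(T)$, then $p$ changes sign infinitely often on every such interval. So $u$ alternates infinitely often between bang arcs with values $+1$ and $-1$.*

*Proof. Step 1: the set $\mathcal R$.* Let $I\Subset(0,r)$ range over the open intervals with rational endpoints, and let $N\in\mathbb N$. For each sign, consider the set of $y$ such that $\pm p_y\ge0$ on $I$ and one specified condition among the following holds on $I$:
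- (T1), with variation at most $N$;
- (T2), with at most $N$ arcs;
- (T3).

These sets are closed. For (T1) this is the lower semicontinuity of the variation. For (T2), pass to a subsequence along which the types of the arcs are fixed and their endpoints converge.

Consider also the closed sets $\{y: p_y=0\text{ and }u_y=\pm1\text{ on }I\}$. These have empty interior. Indeed, let $y$ be such a target and let $0\le h\in C_c^\infty(I)$, $h\neq0$. By (4), the target $y\pm\varepsilon Eh$ has the optimal pair $(u_y,p_y\pm\varepsilon h)$ for every $\varepsilon>0$.

Let $\mathcal R$ be the complement of the union of the boundaries of all these countably many closed sets. By Baire's theorem it is a dense $G_\delta$. Fix $y\in\mathcal R$ and write $(u,p)=(u_y,p_y)$.

On a singular arc, $u$ is smooth and is not identically $1$ or $-1$. So the regular points form an open dense subset of $(0,r)$. Let $S_1$ be the closure of $\{p\ne0\}$ and $S_2$ the support of $(1-|u|)\,dt$, both taken in $(0,r)$. Then $S_1\cup S_2=(0,r)$, and $S_1\cap S_2$ is the set of junctions. Connectedness gives the first assertion of (a). An endpoint in $(0,r)$ of a maximal singular arc lies in $S_1$ by maximality. It lies in $S_2$ because it is a limit of regular points of the arc. This proves (a).

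*Step 2: intervals of one sign.* We claim:

> If $(u,p)$ is tame on an open interval $I\subseteq(0,r)$ and $p\ge0$ on $I$, then $p\equiv0$ on $I$ or $u\equiv1$ on $I$. The symmetric statement holds if $p\le0$.

Suppose that $p\ge0$ and both alternatives fail. Shrinking $I$, we may assume that it is one of the intervals of step 1. Then $y$ belongs to one of the closed sets of step 1, say $\mathcal C$, which prescribes $p\ge0$ and tameness on $I$. Since $y\in\mathcal R$, it is an interior point of $\mathcal C$. We will construct a periodic problem that contradicts theorem 4.1.

Choose $a_1<a_2$ in $I$ and a small $\delta>0$, and write $I_m=(a_1+m\delta,a_2-m\delta)$. By the density of regular points, we can arrange that:
- $[a_1,a_1+4\delta]$ and $[a_2-4\delta,a_2]$ consist of regular points;
- $p\not\equiv0$ and $u\not\equiv1$ on $I_4$.

On each of these two compact intervals, $(u,p)$ is smooth with values in one convex set, $Q_+$ or $Q_0$. Modify the pair smoothly on $[a_1,a_2]\setminus I_1$, within these sets, so that it is constant near $a_1$ and near $a_2$. Extend it by even reflections about $a_1$ and $a_2$. This gives a pair $(u^0,p^0)$ of period $\ell=2(a_2-a_1)$, with $u^0p^0=|p^0|$ and $p^0\ge0$.

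Put $g^0=p^0+\Gamma*u^0$. On $I_1$ we have $(u^0,p^0)=(u,p)$, so $g^0$ is smooth there by (5) and (P). It is also smooth near
$$W=[a_1-4\delta,a_1+4\delta]\cup[a_2-4\delta,a_2+4\delta],$$
because $u^0$ and $p^0$ are. By symmetry $g^0\in C^\infty_\ell$, and $(u^0,p^0)=(U_{g^0},P_{g^0})$. Every point of $W$ is regular for this pair.

Let $g_n\to g^0$ in $C^\infty_\ell$ and put $(u_n,p_n)=(U_{g_n},P_{g_n})$. By theorem 3.1, near $W$ this pair converges to $(u^0,p^0)$ in $C^\infty$, and for large $n$ it takes values in the same sets $Q_+$ or $Q_0$. Take $\chi\in C_c^\infty(I_2)$ with $0\le\chi\le1$ and $\chi=1$ on $I_3$. Set
$$w_n=\chi(u_n-u^0),\qquad q_n=\chi(p_n-p^0).$$
On $I_3$,
$$q_n+\Gamma*w_n=g_n-g^0-\Gamma*\big((1-\chi)(u_n-u^0)\big),$$
which tends to $0$ in $C^\infty(I_3)$ by (P). On $\mathbb R\setminus\overline{I_4}$, both $w_n$ and $q_n$ tend to $0$ in $C^\infty$. Using (P) again, we get $q_n+\Gamma*w_n\to0$ in $C^\infty(\mathbb R)$. Lemma 2.2(b) now provides $z_n\to0$ in $\mathcal Y$ with
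$$p+q_n=\mathcal K^*\big(y+z_n-Rx_0-\mathcal K(u+w_n)\big).$$

The pair $(u+w_n,p+q_n)$ equals $(u,p)$ outside $I_2$ and equals $(u_n,p_n)$ on $I_3$. In between, for large $n$, it is a convex combination of two points of the same set $Q_+$ or $Q_0$. So it satisfies (4), and it is the optimal pair for the target $y+z_n$. For large $n$ this target lies in $\mathcal C$. Hence $p_n\ge0$ on $I_3$, and $(u_n,p_n)$ satisfies there the tameness condition specified by $\mathcal C$.

The reflected data $g_n(2a_1-\cdot)$ also converge to $g^0$. So the same conclusion holds on the mirror image of $I_3$. It holds on $W$ as well, where the pair is smooth with values in $Q_+$ or $Q_0$. These sets overlap and cover a period.

Since the sequence $g_n$ was arbitrary, the hypotheses of theorem 4.1 hold in a neighborhood of $g^0$. So $p^0\equiv0$ or $u^0\equiv1$, contrary to the choice of $I_4$. The case $p\le0$ is symmetric, and the claim is proved.

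*Step 3: conclusion.* Suppose that (b) or (c) fails on an interval containing a junction $\tau$. Then $(u,p)$ is tame on this interval, and $p$ has only finitely many changes of sign on it. So for small $\varepsilon$, $p$ does not change sign on $(\tau-\varepsilon,\tau)$ or on $(\tau,\tau+\varepsilon)$.

By step 2, each of these two intervals is an arc. They are not both bang arcs, since $\tau\in S_2$. So $p\equiv0$ on one of them, and $p$ does not change sign on $(\tau-\varepsilon,\tau+\varepsilon)$. By step 2 again, this whole interval is an arc. This contradicts $\tau\in S_1\cap S_2$. Q.E.D.

*Remarks.* (1) The theorem is not vacuous. In the situation of theorem 3.2, every $y\in\mathcal R$ near $0$ has a junction.

(2) Exceptional targets exist for every kernel satisfying $H(k)$. Take $x_0=0$ and $u,p\in C_c^\infty(0,r)$ with $|u|\le1$, $up=|p|$ and $p\not\equiv0$. Then $u$ is optimal for the target $y=\mathcal Ku+Ep\in\mathcal Y$. So the restriction to generic targets cannot be removed.

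(3) When $H(k)_1$ fails, we do not know whether (c) holds in general. Nonlinear or time dependent operators $A$, which are allowed in [12], are not covered, because section 4 uses invariance under translations in time.

## 6. Controls that also act instantaneously

The proof of theorem 4.1 used the absence of an atom in (2). The next result shows that this is essential. Its proof is a localized $L^1$ estimate in the manner of Brezis–Strauss [3].

**THEOREM 6.1.** *If hypothesis $H(A)$ holds, $k$ satisfies $H(k)$ or $k=0$, and $c\ne0$, then for all $x_0\in H$ and $y\in\mathcal Y$ the optimal control has finite variation on every compact subinterval of $(0,r)$.*

*Proof.* Formulas (2) and (5) hold under these hypotheses. With $a=c^2|b|^2>0$ and some $g\in C^\infty(0,r)$, they give
$$p''=au-\rho*u+g''.$$
In particular $p\in W^{2,\infty}_{loc}(0,r)$. For small $h\neq0$ let $q=p(\cdot+h)-p$ and $w=u(\cdot+h)-u$. By (4), $qw\ge0$. Also $q''=aw+f$, where locally $|f|\le|\rho*w|+C|h|$.

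Kato's inequality [9] states that $|q|''\ge\operatorname{sgn}(q)\,q''$ in the sense of distributions. Moreover $q''=0$ a.e. on $\{q=0\}$, so $a|w|=|f|$ a.e. on that set. Together these give
$$a|w|\le|q|''+|\rho*w|+C|h| .\tag{11}$$

Fix $t_0\in(0,r)$. Choose $s_0>0$ so small that $[t_0-2s_0,t_0+2s_0]\subset(0,r)$ and $\int_{-s_0}^{s_0}|\rho|\le a/2$. Let
$$\Phi(s)=|h|^{-1}\int_{t_0-s}^{t_0+s}|w|\,dt .$$
For $0<s<s'\le s_0$ put $d=(s'-s)/2$. Using a smooth cut-off, write $\rho=\rho_1+\rho_2$, where $\rho_1$ is supported in $[-d,d]$, $\|\rho_1\|_{L^1}\le a/2$ and $\|\rho_2'\|_{L^1}\le Cd^{-M}$ with $M\ge2$. Then $|\rho_2*w|\le Cd^{-M}|h|$.

Test (11) with a cut-off that equals $1$ for $|t-t_0|\le s$ and vanishes for $|t-t_0|\ge s+d$. Since $|q|\le C|h|$, we get
$$\Phi(s)\le\tfrac12\Phi(s')+C(s'-s)^{-M},$$
with $C$ independent of $h$. For fixed $h$ the function $\Phi$ is bounded. So the standard iteration lemma ([6], lemma 6.1) gives $\Phi(s_0/2)\le C's_0^{-M}$, with $C'$ independent of $h$. Thus $u$ has finite variation near $t_0$. Q.E.D.

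Theorems 3.2, 5.1 and 6.1 together give the following characterization.

**COROLLARY 6.2.** *If hypotheses $H(A)$ and $H(k)$ hold, then the optimal control of $(*)$ has locally bounded variation in $(0,r)$ for all $x_0\in H$ and $y\in\mathcal Y$ if and only if $c\ne0$.*

## 7. Examples

Only the values of $k$ on $T$ enter $(*)$. Hypothesis $H(k)$ holds for the following kernels, and for their convolutions.

- **Nonzero exponential polynomials.** Their Laplace transforms are rational.
- **Kernels $t^{\mu-1}\kappa(t)$** with $\mu>0$, $\kappa\in C^\infty(T)$ and $\kappa(0)\ne0$. Extend $\kappa$ smoothly with compact support. Then $\lambda^{\mu+j}\hat k^{(j)}(\lambda)$ has a finite nonzero limit as $|\lambda|\to\infty$ in $\operatorname{Re}\lambda\ge1$. Here $H(k)_1$ holds when $\mu\ge1/2$.
- **Nonzero completely monotone kernels** that are integrable near $0$. Here $\hat k(\lambda)=\int(\lambda+s)^{-1}dm(s)$ for a positive measure $m$ on $[0,\infty)$. For $\operatorname{Re}\lambda>0$, the values of the integrand lie in one quadrant. Hence $|\lambda^j\hat k^{(j)}|\le j!\int|\lambda+s|^{-1}dm\le\sqrt2\,j!\,|\hat k|$.

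**(a) A parabolic problem.** Let $Z\subset\mathbb R^n$ be a bounded domain. Let $(a_{ij})$ be bounded, measurable and uniformly elliptic, and let $e\in L^\infty(Z)$, $0\ne b\in H_0^1(Z)$ and $x_0\in L^2(Z)$. Consider

$$
\left\{\begin{aligned}
&\int_0^r\!\!\int_Z|x(t,z)-y(t,z)|^2dz\,dt\to\inf\\
&\text{s.t. }\ \frac{\partial x}{\partial t}-\sum_{i,j=1}^nD_i\big(a_{ij}(z)D_jx\big)=\int_0^tk(t-s)\big[e(z)x(s,z)+b(z)u(s)\big]ds\ \text{ on }T\times Z\\
&\qquad x|_{T\times\partial Z}=0,\quad x(0,\cdot)=x_0,\quad|u(t)|\le1\ \text{ a.e.}
\end{aligned}\right.\tag{$**$}
$$

With $X=H^1_0(Z)$ and $H=L^2(Z)$, hypothesis $H(A)$ holds. Theorem 5.1 gives the following.

**THEOREM 7.1.** *If hypothesis $H(k)_1$ holds, then for a dense $G_\delta$ set of targets in $C^\infty(T,L^2(Z))$, the optimal control of $(**)$ switches infinitely often between $+1$ and $-1$ near each of its junctions.*

This covers the Abel kernel $t^{-1/2}$ and the relaxation kernel $\varepsilon^{-1}e^{-t/\varepsilon}$, however small $\varepsilon>0$ is. If the right hand side of $(**)$ is replaced by $b(z)u(t)$, theorem 6.1 shows that the optimal control has locally bounded variation for every smooth target.

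**(b) Integrators of arbitrary order.** Take $X=H=\mathbb R$, $A=B=0$, $c=0$ and $k(t)=t^{\alpha-2}$ with $\alpha>1$. With a suitable $b>0$, the state is $x=x_0+I^\alpha u$, where $I^\alpha$ is the Riemann–Liouville integral (see [7] for Abel kernels). The case $\alpha=2$ is Fuller's system [5].

**THEOREM 7.2.** *If $\alpha>1$ and $x_0\in\mathbb R$, then for a dense $G_\delta$ set of $y\in C^\infty(T)$, the minimizer of $\int_0^r|x_0+I^\alpha u-y|^2dt$ over $|u|\le1$ has infinite variation near each of its junctions. If $\alpha\ge3/2$, it switches there infinitely often between $+1$ and $-1$.*

This includes the odd integers $\alpha\ge3$ and the fractional orders, for which the parity argument of [11] yields no obstruction to a regular junction. For $\alpha=1$ the minimizer has locally bounded variation for every smooth target, by theorem 6.1.
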